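# On the number of evaluations needed to compute stationary points of optimal control problems

Claude

*Autonomous unpublished manuscript*

We consider fixed time optimal control problems with a compact convex control set, whose data have bounded, Lipschitz continuous derivatives up to order $p\ge 1$, with bounds independent of the dimensions. We count the evaluations of the data needed to find a control at which a first order optimality function is within $\varepsilon$ of zero. We show that, in the worst case over all dimensions, this number is $\varepsilon^{-2-1/p}$, up to a power of $\log(1/\varepsilon)$. The lower bound holds for all algorithms, including randomized ones, even if each evaluation returns derivatives of all orders. It is proved with smooth problems whose control set is a polytope and whose dimension is polynomial in $1/\varepsilon$. The upper bound is attained by a diagonalization algorithm based on step controls, uniform grids and Euler's method. Hence, on this class, the exponent cannot be lowered by high order integration, adaptive grids, multilevel corrections or random sampling.

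*Key words:* Optimal control, consistent approximations, diagonalization, evaluation complexity, lower bounds, randomized algorithms.

## 1. Introduction

The work of solving an optimal control problem numerically is determined by the number of iterations and by the fineness of the discretization used in each of them. These two factors have mostly been studied separately.

The theory of discretization goes back to adaptive precision methods such as [11]. In [14], Polak introduced *consistent approximations*, together with master algorithms that move through a sequence of progressively finer problems, a process called *diagonalization*. He pointed out that the rule for refining the grid strongly affects the total effort. Efficient refinement rules are studied in [9, 15], Runge–Kutta approximations in [16], spectral collocation in [8], and multilevel methods in [7]. These works analyze particular families of methods. They leave open how much work is unavoidable.

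Complexity theory answers this question for nonlinear programming. If a function has a Lipschitz continuous derivative of order $p$, then a point where its gradient has norm at most $\varepsilon$ can be found with $O(\varepsilon^{-1-1/p})$ evaluations [1], and this order is optimal in high dimensions [2]. There are also lower bounds for computing the value function of a discrete time stochastic control problem [3]. We know of no published lower bound that measures the cost of continuous time in the computation of stationary controls.

Euler's method needs about $1/\varepsilon$ steps to produce a gradient with error $\varepsilon$. The simplest approach therefore costs $\varepsilon^{-2-1/p}$ evaluations, and there are two good reasons to expect that one can do much better. First, a differential equation with $p$ bounded derivatives can be integrated to precision $\varepsilon$ with $O(\varepsilon^{-1/p})$ evaluations, and with fewer if randomization is allowed [10]. This suggests the exponent $1+2/p$. Second, a discretized integral is a finite sum. Deterministic methods cannot exploit the structure of a sum of $N$ terms [4], but for $p=1$ random sampling reduces the cost from $N\varepsilon^{-2}$ to $N+\sqrt N\varepsilon^{-2}$ [5, 18]. This suggests the exponent $5/2$ in place of $3$. For convex problems, savings from randomized approximate gradients are studied in [13].

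In this paper we show that both expectations are false. For problems with convex control constraints and dimension-independent derivative bounds, the worst case exponent is $2+1/p$ for every $p\ge1$, with or without randomization. Thus continuous time costs a full factor $1/\varepsilon$, up to logarithms, at every order of smoothness. As in [2], the dimension of the hard problems grows as $\varepsilon$ decreases, and only evaluations of the data are counted.

The upper bound is a direct combination of [14] with the regularization methods of [1, 6]. The lower bound uses the chain functions of [2] and the technique of hiding directions at random [2, 12, 17]. Its new ingredients are a bilinear problem that forces the control to visit about $1/\varepsilon$ separated regions, and a coupling that forces an algorithm to do fresh work in many of these regions before each small decrease of the cost.

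In Section 2 we define the problem class and state the main theorem. In Section 3 we analyze the bilinear problem. In Section 4 we prove the lower bound, and in Section 5 we present a master algorithm that attains it up to logarithms.

## 2. Preliminaries

Let $U\subset\mathbb R^m$, and let $\mathbf U$ be the set of measurable functions $u:[0,1]\to U$. Let $x^u$ denote the solution of

$$\dot x(t)=h(x(t),u(t)),\quad t\in[0,1],\qquad x(0)=0\in\mathbb R^n. \tag{2.1a}$$

We consider the problem

$$\mathrm P:\qquad \min_{u\in\mathbf U} f(u),\qquad f(u)\triangleq g(x^u(1)). \tag{2.1b}$$

For $p=1$, the following is a normalized form of the hypotheses of [14, Section 4], without end point constraints. We write $|\cdot|$ for Euclidean norms and for the norms they induce on multilinear maps, and $\|\cdot\|_q$ for the norm of $L_q[0,1]$.

**Assumption 2.1.** An integer $p\ge1$ is given.

(i) The set $U$ is nonempty, compact, convex and contained in the unit ball.

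(ii) The functions $h:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R$ are $p$ times differentiable, with $|h|\le1$ and $|D^qh|,|D^qg|\le1$ for $1\le q\le p$.

(iii) The derivatives $D^ph$ and $D^pg$ are Lipschitz continuous with constant $1$.

The dimensions $n,m$ are arbitrary. Throughout, $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line.

The gradient of $f$ is given by (see [14, Theorem 4.2])

$$\nabla f(u)(t)=h_u(x^u(t),u(t))^{\mathrm T}\lambda(t),\qquad \dot\lambda=-h_x(x^u,u)^{\mathrm T}\lambda,\quad \lambda(1)=\nabla g(x^u(1)). \tag{2.2}$$

We measure stationarity by the optimality function

$$\theta(u)\triangleq\min_{u'\in\mathbf U}\langle\nabla f(u),u'-u\rangle_2 . \tag{2.3a}$$

It is nonpositive and vanishes exactly at the stationary controls. We say that $u\in\mathbf U$ is *$\varepsilon$-stationary* if $\theta(u)\ge-\varepsilon$. In the absence of end point constraints, the optimality function of [14] is

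$$\tilde\theta(u)\triangleq\min_{u'\in\mathbf U}\Big\{\langle\nabla f(u),u'-u\rangle_2+\tfrac12\|u'-u\|_2^2\Big\}. \tag{2.3b}$$

**Definition 2.2.** An *algorithm* is given $p,\varepsilon,n,m$ and $U$. It chooses points $(x,u)\in\mathbb R^n\times\mathbb R^m$, called *queries*, one at a time, and finally returns a control in $\mathbf U$. Its choices may depend in any way on the earlier answers and on a random seed. The answer to a query may be any information determined by the germs of $h$ at $(x,u)$ and of $g$ at $x$, for instance all their derivatives.

This is the local oracle model of [12]. The queries need not lie on a trajectory, and the returned control need not belong to any finite dimensional family. Hence the definition covers shooting, collocation and dynamic programming alike.

**Theorem 2.3.** *Let $p\ge1$ be an integer.*

(a) *There is a deterministic algorithm, using derivatives of order at most $p$, that for every $\varepsilon\in(0,1]$ and every problem satisfying Assumption 2.1 returns an $\varepsilon$-stationary control after at most $C\varepsilon^{-2-1/p}$ queries.*

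(b) *For every sufficiently small $\varepsilon>0$ there are dimensions $n,m\le C\varepsilon^{-8}$, a product of simplices $U$, and a finite family of $C^\infty$ problems with this control set, all satisfying Assumption 2.1, with the following property. If an algorithm makes at most*

$$c\,\varepsilon^{-2-1/p}\,(\log(1/\varepsilon))^{-(6p+11)} \tag{2.4}$$

*queries, then on some problem of the family it returns an $\varepsilon$-stationary control with probability at most $1/4$.*

**Corollary 2.4.** *Under Assumption 2.1 with $p=1$, the worst case number of queries needed to find a control with $\tilde\theta(u)\ge-\varepsilon^2$ is $\varepsilon^{-3}$, up to a power of $\log(1/\varepsilon)$, for both deterministic and randomized algorithms.*

We prove Theorem 2.3(b) in Section 4, and the remaining statements in Section 5.

## 3. A bilinear problem with rapidly varying stationary controls

Fix an integer $d\ge1$ and let $M\triangleq2^d$. We regard the binary words $\sigma$ of length $|\sigma|\le d$ as the nodes of a tree with root $\emptyset$. A node with $|\sigma|<d$ is *interior* and has the children $\sigma0$ and $\sigma1$. The words of length $d$ are the *leaves*, and we identify them with the integers $0,\dots,M-1$.

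Let $W$ be the set of vectors $w=(w_\sigma)_{1\le|\sigma|\le d}$ whose leaf components form a probability vector and whose other components satisfy $w_\sigma=w_{\sigma0}+w_{\sigma1}$. This is a simplex with $M$ vertices, and $|w|^2\le d$ on $W$. Define

$$\ell_0(\xi,w)\triangleq\sum_{|\sigma|<d}\big[\xi_{\sigma1}w_{\sigma0}-\xi_{\sigma0}w_{\sigma1}+4d(\xi_{\sigma0}-\xi_{\sigma1})(w_{\sigma0}-w_{\sigma1})\big]. \tag{3.1a}$$

The terms of this sum involve disjoint sets of components. Hence $\ell_0$ is a bilinear form of norm at most $1+8d$. For a measurable $w:[0,1]\to W$, let

$$Q(w)\triangleq\int_0^1\ell_0(\xi(t),w(t))\,dt,\qquad \xi(t)\triangleq\int_0^tw(s)\,ds. \tag{3.1b}$$

Put $\mu_\sigma\triangleq\xi_\sigma(1)$, $\mu_\emptyset\triangleq1$ and $r_\sigma\triangleq\mu_{\sigma0}-\mu_{\sigma1}$. Any two distinct leaves separate at exactly one interior node. Therefore, with $i,k$ running over the leaves,

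$$Q(w)=\iint_{s<t}\sum_{i,k}\operatorname{sgn}(k-i)\,w_k(s)w_i(t)\,ds\,dt+2d\sum_{|\sigma|<d}r_\sigma^2 . \tag{3.2}$$

The first term is a continuous count of inversions and rewards visiting the leaves in increasing order. The second rewards using them equally. The tree coordinates are the standard dyadic device for writing the sign kernel with logarithmic norm.

By (3.2), the derivative of $Q$ in the direction $w'-w$ is $\int_0^1\sum_iH_i(t)(w_i'(t)-w_i(t))\,dt$, where

$$H_i(t)\triangleq\sum_k\operatorname{sgn}(i-k)\big(\mu_k-2\xi_k(t)\big)+4d\sum_{\sigma}\pm r_\sigma . \tag{3.3a}$$

The last sum is over the interior nodes above $i$, with the plus sign when $i$ lies in the subtree of $\sigma0$. The largest first order decrease of $Q$ is thus

$$G_0(w)\triangleq\int_0^1\sum_iw_i(t)e_i(t)\,dt,\qquad e_i(t)\triangleq H_i(t)-\min_kH_k(t)\ge0. \tag{3.3b}$$

**Lemma 3.1.** *Suppose that $G_0(w)\le1/(1200M)$. Then*

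(a) $\sum_i\mu_i^2\le3/M$;

(b) *the set $E\triangleq\{t\mid\max_iw_i(t)\ge1/8\}$ has measure at least $1/8$.*

**Proof.** (a) Fix an interior node $\sigma$. Let $i^*$ be a leaf reached from $\sigma$ by always passing to a child whose $\mu$ does not exceed that of its sibling. For each leaf $i$ below $\sigma$ we use the bound $e_i\ge H_i-H_{i^*}$.

The first sums in (3.3a) for $i$ and $i^*$ differ by at most $2\mu_\sigma$, because only leaves $k$ below $\sigma$ contribute to the difference and $|\mu_k-2\xi_k|\le\mu_k$. In the second sums, the nodes strictly above $\sigma$ cancel. The remaining terms $\pm r_{\sigma'}$ for $i^*$ are nonpositive, and the first of them is $-|r_\sigma|$. The remaining terms for $i$, multiplied by $\mu_i$ and summed over $i$, give $\sum r_{\sigma'}^2\ge0$, where $\sigma'$ runs over the interior nodes of the subtree of $\sigma$. Hence

$$\sum_{i\text{ below }\sigma}\int_0^1w_ie_i\,dt\ \ge\ 4d\,\mu_\sigma|r_\sigma|-2\mu_\sigma^2\ \ge\ 4d\,r_\sigma^2-2\mu_\sigma^2 . \tag{3.4a}$$

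Let $q_l\triangleq\sum_{|\sigma|=l}\mu_\sigma^2$. Summing (3.4a) over $|\sigma|=l$, we obtain

$$q_{l+1}=\frac12\Big(q_l+\sum_{|\sigma|=l}r_\sigma^2\Big)\le\frac12\Big(1+\frac1{2d}\Big)q_l+\frac{G_0}{8d}. \tag{3.4b}$$

Since $q_0=1$ and the coefficient of $q_l$ is at most $3/4$, it follows that $q_d\le e^{1/2}/M+G_0/(2d)\le3/M$.

(b) For leaves $k<i$, (3.3a) gives, almost everywhere,

$$\frac{d}{dt}(H_i-H_k)\le-4\sum_{k<j<i}w_j\le0 . \tag{3.5a}$$

Let $i(t)$ be the smallest minimizer of $H_i(t)$ over $i$. Let $\beta_i(t)$ be the sum of the $w_j(t)$ over the leaves strictly between $i$ and $i(t)$.

The function $e_i^-\triangleq\max_{k\le i}(H_i-H_k)$ is nonnegative, Lipschitz continuous and nonincreasing. If $i(t)<i$, then $e_i^-(t)=e_i(t)$, and the maximum is attained at $k=i(t)$. At almost every such $t$, (3.5a) therefore gives $\frac{d}{dt}e_i^-\le-4\beta_i$. For $\rho>0$, the total decrease of $e_i^-$ on the set where $e_i^-\le\rho$ is at most $\rho$. Hence the integral of $\beta_i$ over $\{t\mid i(t)<i,\ e_i(t)\le\rho\}$ is at most $\rho/4$.

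The nondecreasing function $\max_{k\ge i}(H_i-H_k)$ gives the same bound for $i(t)>i$. Since $w_i,\beta_i\le1$, we conclude that

$$\int_0^1\sum_iw_i\beta_i\,dt\le\frac{M\rho}{2}+\frac{G_0}{\rho}. \tag{3.5b}$$

Now $\sum_iw_i^2+2\sum_iw_i\beta_i$ is the sum of the squares of three numbers: the total of the $w_i$ to the left of $i(t)$, the total to its right, and $w_{i(t)}$. These add up to one, so the sum of their squares is at least $1/3$. Taking $\rho=1/(24M)$, we obtain

$$\int_0^1\max_iw_i\,dt\ge\int_0^1\sum_iw_i^2\,dt\ge\frac13-\frac1{24}-\frac{48}{1200}\ge\frac14 .$$

The left side is at most $\operatorname{meas}E+1/8$, which proves (b). □

Lemma 3.1 already shows why smoothness does not permit a coarse grid. Suppose that $S$ leaves satisfy $w_i\ge1/8$ on a set of positive measure. Then $1/8\le\operatorname{meas}E\le8\sqrt{3S/M}$. At most eight leaves can have this property at one time. Hence a step control with $G_0(w)\le1/(1200M)$ has at least $10^{-5}M$ steps, however its grid is chosen.

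## 4. A lower bound for all algorithms

We now add a small reward to the problem of Section 3. The reward is organized in $M$ *stages*. In each stage, every leaf carries a chain of about $M^{1/p}$ hidden coordinates, and a query can advance only a few of these chains. The next stage stays invisible until many chains have been completed. Lemma 3.1 will show that a control cannot be nearly stationary before the last stage.

Fix nondecreasing functions $\Psi,\Phi\in C^\infty(\mathbb R)$ with the following properties:

- $\Psi=0$ on $(-\infty,\frac12]$, $\Psi=1$ on $[1,\infty)$, and $\Psi'\le3$;
- $\Phi(s)=s$ on $[0,2]$, $\Phi$ is constant on $(-\infty,-1]$ and on $[3,\infty)$, and $|\Phi|\le3$.

Let

$$\kappa\triangleq10^{-6},\qquad\delta\triangleq\kappa/M,\qquad\nu\triangleq\lfloor M^{1/p}\rfloor,\qquad A_l(s)\triangleq\int_0^s\Psi(lr)\Phi'(r)\,dr\quad(l\ge1). \tag{4.1}$$

The function $A_l$ is nondecreasing, with values in $[0,3]$. It vanishes for $s\le1/(2l)$, has derivative $1$ on $[1/l,2]$, and is constant for $s\ge3$.

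We use three families of scalar variables:

- $y_\sigma$, for interior nodes $\sigma$;
- $z_{k,j}$, for leaves $k,j$;
- $v_{k,j,i}$, for leaves $k,j$ and $1\le i\le\nu$.

The index $k$ denotes a stage, and $j$ refers to the component $w_j$. Each of these variables is one coordinate in its own *group* of $B$ coordinates, where $B$ will be chosen later. We call its position in the group a *secret*. The vectors $y,z,v$ consist of all coordinates of all the respective groups.

The constraint sets $Y,Z,V$ consist of the vectors with nonnegative coordinates that satisfy the following conditions:

- for each $l<d$, the coordinates in the groups of the $y_\sigma$ with $|\sigma|=l$ sum to at most $4$;
- for each $j$, the coordinates in the groups of $z_{0,j},\dots,z_{M-1,j}$ sum to at most $M^{-1/2}$;
- the coordinates of $v$ sum to at most $100$.

These sets are products of simplices and do not depend on the secrets. On them, $|y|^2\le16d$, $|z|\le1$ and $|v|\le100$.

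For leaves $k,j$, define

$$\Lambda_{k,j}\triangleq\frac1\nu\sum_{i=1}^{\nu}\Psi(\nu v_{k,j,i-1})\Phi(\nu v_{k,j,i})+A_\nu(v_{k,j,\nu})+\Psi(v_{k,j,\nu})\sqrt M\,z_{k,j}, \tag{4.2a}$$

where the factor $\Psi(\nu v_{k,j,0})$ is read as $1$. The sum in (4.2a) is a chain of the type used in [2].

Every leaf $k<M-1$ can be written uniquely as $\sigma01\cdots1$, and then $k+1=\sigma10\cdots0$. We denote this node by $\sigma(k)$. The map $k\mapsto\sigma(k)$ is a bijection onto the interior nodes. With $\bar z_k\triangleq M^{-1/2}\sum_jz_{k,j}$, define for each leaf $k$

$$J_k\triangleq(115+3d)k+\Psi(\bar z_k/\kappa)\,\Phi(y_{\sigma(k)})+\sum_j\Psi(8w_j)\Lambda_{k,j}, \tag{4.2b}$$

omitting the second term when $k=M-1$. For interior nodes, define recursively

$$J_\sigma\triangleq\big(1-\Psi(y_\sigma/2)\big)J_{\sigma0}+\Psi(y_\sigma/2)J_{\sigma1}+A_1(y_\sigma). \tag{4.2c}$$

Thus $y$ acts as a binary counter that selects the stage. Let $\omega_\emptyset\triangleq1$, $\omega_{\sigma1}\triangleq\omega_\sigma\Psi(y_\sigma/2)$ and $\omega_{\sigma0}\triangleq\omega_\sigma-\omega_{\sigma1}$. These weights are nonnegative and sum to one over the nodes of each length, and

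$$J_\emptyset=\sum_k\omega_kJ_k+\sum_{|\sigma|<d}\omega_\sigma A_1(y_\sigma). \tag{4.2d}$$

Finally, with $\xi$ as in (3.1b), let

$$\ell(y,z,\xi,w,v)\triangleq\ell_0(\xi,w)-\delta J_\emptyset,\qquad F(y,z,w,v)\triangleq\int_0^1\ell(y,z,\xi(t),w(t),v(t))\,dt . \tag{4.3}$$

We call $(y,z,w,v)$ *admissible* if $(y,z)\in Y\times Z$ is constant in time and $(w,v):[0,1]\to W\times V$ is measurable. Let $G(y,z,w,v)$ be the largest first order decrease of $F$ towards another admissible point. It is the negative of the quantity (2.3a) for $F$.

**Lemma 4.1.** *If $(y,z,w,v)$ is admissible and $G(y,z,w,v)\le\delta/32$, then $y_{\sigma(M-2)}\ge2$.*

**Proof.** We vary $y$, $w$, $v$ and $z$ in turn.

(i) On the constraint sets, $0\le\Lambda_{k,j}\le7$, and at most $15$ of the factors $\Psi(8w_j)$ are nonzero. Hence $0\le J_k-(115+3d)k\le115$. Each step of the recursion (4.2c) forms a convex combination and adds a number in $[0,3]$. It follows that $J_{\sigma1}\ge J_{\sigma0}$ for every interior node. For $\sigma=\sigma(k)$ we have

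$$\frac{\partial J_\emptyset}{\partial y_\sigma}=\omega_\sigma\Big[\tfrac12\Psi'(y_\sigma/2)(J_{\sigma1}-J_{\sigma0})+A_1'(y_\sigma)\Big]+\omega_k\Psi(\bar z_k/\kappa)\Phi'(y_\sigma), \tag{4.4}$$

and all terms in (4.4) are nonnegative.

Suppose that $\omega_\sigma=1$. The other nodes of the same length, and all their descendants, then have weight zero. So $y_\sigma$ is the only coordinate of its simplex with a possibly nonzero partial derivative. If $y_\sigma\le2$ and (4.4) is at least $1$ for all $t$, then moving towards the vertex $y_\sigma=4$ shows that $G\ge2\delta$, which is excluded.

Since $A_1'=1$ on $[1,2]$, an interior node of weight one must have $y_\sigma<1$ or $y_\sigma>2$. In the first case $\omega_{\sigma0}=1$, and in the second $\omega_{\sigma1}=1$. Starting at the root, we reach a leaf $k$ with $\omega_k=1$. If $k=M-1$, the assertion follows.

Suppose therefore that $k<M-1$. Then $\omega_{\sigma(k)}=1$ and $y_{\sigma(k)}<1$. By the last term of (4.4), we will have a contradiction once we show that $\bar z_k\ge\kappa$. Note that the derivatives of $J_\emptyset$ with respect to $w,v,z$ are now those of $J_k$.

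(ii) We have $\partial J_k/\partial w_j=8\Psi'(8w_j)\Lambda_{k,j}\in[0,168]$. Varying $w$ alone, we get $G\ge G_0(w)-168\delta$. Hence $G_0(w)\le169\delta<1/(1200M)$, and Lemma 3.1 applies.

(iii) Fix $t\in E$ and a leaf $j$ with $w_j(t)\ge1/8$, and suppose that $v_{k,j,\nu}(t)<1$. All partial derivatives of $J_k$ with respect to $v$ are nonnegative, and one of them is at least $1$. Indeed, if some $v_{k,j,i}$ is less than $1/\nu$, then the first such variable has derivative at least $\Psi(\nu v_{k,j,i-1})\Phi'(\nu v_{k,j,i})=1$. Otherwise $A_\nu'(v_{k,j,\nu})=1$.

A coordinate of $v$ can have a nonzero derivative only if it is a variable $v_{k,j',i}$ with $w_{j'}>1/16$, and its value is less than $3/\nu$ (for $i<\nu$) or less than $3$ (for $i=\nu$). These coordinates sum to at most $15\cdot6=90$. Consider the vertex of $V$ at which a coordinate of largest derivative equals $100$. The first order decrease of $\ell$ towards this vertex is at least $(100-90)\delta\ge\delta$.

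Consequently such times $t$ form a set of measure at most $1/32$. The numbers

$$\eta_j\triangleq\int_0^1\Psi(8w_j(t))\,\Psi(v_{k,j,\nu}(t))\,dt$$

satisfy $\eta_j\le16\mu_j$. By Lemma 3.1, we obtain

$$\sum_j\eta_j\ge\frac18-\frac1{32}=\frac3{32},\qquad\sum_j\eta_j^2\le\frac{768}{M}. \tag{4.5}$$

(iv) Put $\zeta_j\triangleq\sqrt Mz_{k,j}\in[0,1]$. In the $j$th simplex of $Z$, only $z_{k,j}$ can have a nonzero derivative, and $-\partial F/\partial z_{k,j}\ge\delta\sqrt M\eta_j$. Moving towards the point where all $\zeta_j=1$ gives $G\ge\delta\sum_j\eta_j(1-\zeta_j)$. By (4.5), $\sum_j\eta_j\zeta_j\ge1/16$. The Cauchy–Schwarz inequality now yields

$$\frac1{256}\le\frac{768}{M}\sum_j\zeta_j^2\le\frac{768}{M}\sum_j\zeta_j=768\,\bar z_k .$$

Thus $\bar z_k\ge\kappa$, which is the required contradiction. □

Let $R\triangleq200\sqrt d$. Along admissible trajectories we have $|(y,z,\xi,w,v)|<R$.

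**Lemma 4.2.** *On the ball of radius $2R$, $|D^q\ell|\le Cd^{\,p+2}$ for $0\le q\le p+1$.*

**Proof.** For $\ell_0$ this follows from the bound $1+8d$ on its norm.

In the sum in (4.2a), each term depends on at most two variables, and each variable occurs in at most two terms. Hence this sum, with its factor $1/\nu$, is bounded by $3$. Its gradient is bounded by $C\sqrt\nu$, and its derivative of order $q\ge2$ by $C\nu^{q-1}$. The derivatives of orders $0,\dots,p+1$ of the other two terms of (4.2a) are bounded by $C\nu^p$ and $CR\sqrt M$, respectively. Since $\nu^p\le M$, we get $|D^q(\delta\Lambda_{k,j})|\le C$.

Near any point of the ball, at most $CR^2$ of the factors $\Psi(8w_j)$ are not identically zero. Also, $\bar z_k$ is a linear form of norm one, and $\delta k\le1$. Thus $|D^q(\delta J_k)|\le Cd$ for every leaf $k$.

Let $a_q(l)$ be the supremum of $|D^q(\delta J_\sigma)|$ over the ball and over the nodes of length $d-l$. Leibniz's rule, applied to the convex combination in (4.2c), gives

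$$a_q(l)\le a_q(l-1)+C\sum_{q'<q}a_{q'}(l-1)+C .$$

Induction on $q$ now shows that $a_q(l)\le Cd^{\,q+1}$ for all $l\le d$. □

Next we put (4.3) in the form (2.1). Choose nonnegative $a,b\in C^\infty(\mathbb R)$, each with integral one, such that $b$ is supported in $[0,\frac12]$, and $a$ is supported in $[\frac12,1]$ and positive on $(\frac12,1)$. For a vector $X$ of any dimension, let $\chi(X)\triangleq1-\Psi(|X|^2/(2R^2))$. This cutoff equals $1$ for $|X|\le R$ and vanishes for $|X|\ge\sqrt2R$.

The control is $u=(u^\pi,w,v)\in(Y\times Z)\times W\times V$. The state is $(\tau,\pi,\xi,x^0)$, where $\pi=(y,z)$. We minimize $x^0(1)$ subject to a zero initial state and

$$\dot\tau=1,\qquad\dot\pi=b(\tau)\chi(u)u^\pi,\qquad\dot\xi=a(\tau)\chi(u)w,\qquad\dot x^0=a(\tau)\,(\chi\ell)(\pi,\xi,w,v). \tag{4.6a}$$

The cutoffs equal one along all trajectories. On $[\frac12,1]$, the state $\pi$ has the constant value $\int bu^\pi\,dt\in Y\times Z$. The change of time $t\mapsto\int_0^ta$ shows that $x^0(1)=F(\mathcal Au)$, where $\mathcal A$ is an affine map from the controls *onto* the admissible set of $F$. Hence the optimality function (2.3a) of this problem is $-G(\mathcal Au)$.

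We normalize by passing to the variables $u/R$, $\tau/2$, $\alpha\pi/R$, $\alpha\xi/R$ and $\beta x^0$, and by taking the last of these as the cost. The new control set lies in the unit ball. The first component of the new right-hand side is $1/2$. The derivatives of orders $0,\dots,p+1$ of the next two components are bounded by $C\alpha$. By Lemma 4.2, those of the last component are bounded by $C\beta d^{\,p+2}(R/\alpha)^{p+1}$. Assumption 2.1 therefore holds if $\alpha$ is a small constant and $\beta\triangleq c\,d^{-(2p+3)}$. For the normalized problem,

$$\theta(u)=-\beta\,G(\mathcal Au). \tag{4.6b}$$

We obtain one $C^\infty$ problem for each choice of the secrets. The normalization does not depend on the secrets, so we continue to use the original variables. Define

$$\vartheta\triangleq\frac{\kappa}{4M},\quad M_0\triangleq\frac{\kappa^2M}{256R^2},\quad T\triangleq\frac{(M-1)M_0\,\nu}{4096R^2},\quad B\triangleq\Big\lceil\frac{16R^2(T+1)}{\vartheta^2}\Big\rceil . \tag{4.7}$$

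**Lemma 4.3.** *Let the secrets be independent and uniformly distributed. If an algorithm makes at most $T$ queries, then with probability at least $3/4$ the control it returns produces a vector $y$ with $y_{\sigma(M-2)}\le\vartheta$.*

**Proof.** We may fix the random seed. The secrets enter (4.6a) only through $\chi\ell$, so we identify a query with its part $X=(y,z,\xi,w,v)$. A query with $|X|>2R$ gives no information about the secrets, and we disregard it below.

We *disclose* secrets by the following rule. We maintain a stage $k$ and counters $i_j\in\{0,\dots,\nu+1\}$, all initially zero. At stage $k$, the disclosed secrets are:

- those of $y_{\sigma(k')}$, $z_{k',j}$ and $v_{k',j,i}$ for all $k'<k$;
- for each $j$, those of the first $i_j$ entries of the list $v_{k,j,1},\dots,v_{k,j,\nu},z_{k,j}$.

If at least $M_0$ counters equal $\nu+1$ when a query arrives, we pass to stage $k+1$ and reset the counters to zero. Otherwise we increase by one each counter $i_j\le\nu$ for which $w_j>1/32$.

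A query increases at most $4096R^2$ counters. Hence each stage lasts at least $M_0(\nu+1)/(4096R^2)$ queries. After at most $T$ queries, stage $M-1$ has not been reached, and the secret of $y_{\sigma(M-2)}$ is undisclosed.

Call a query a *hit* if some variable whose secret was undisclosed before the query has absolute value greater than $\vartheta$. We claim that, near a query which is not a hit, $\ell$ is unchanged when all variables still undisclosed after the query are replaced by zero.

To prove the claim, let $k$ be the stage before the query. For $k'\ge k$, the functions $\Psi(y_{\sigma(k')}/2)$ and $A_1(y_{\sigma(k')})$ vanish near $X$. The first of these is a factor of $\omega_{k'+1}$. By (4.2d), only $J_0,\dots,J_k$ matter, and their weights involve only disclosed variables. The variables of $J_0,\dots,J_{k-1}$ are disclosed, and so are those of $J_k$ if the stage advances.

Suppose that the stage does not advance. Then fewer than $M_0$ of the $z_{k,j}$ were disclosed before the query, so

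$$\bar z_k\le2R\sqrt{M_0/M}+\sqrt M\,\vartheta\le\kappa/8+\kappa/4<\kappa/2 .$$

Hence the second term of (4.2b) vanishes near $X$. So does each term $\Psi(8w_j)\Lambda_{k,j}$ with $w_j\le1/32$.

Consider any other $j$, and let $i_j$ be its counter before the query. If $i_j\ge\nu$, then all variables of $\Lambda_{k,j}$ are disclosed after the query. If $i_j<\nu$, then $\nu|v_{k,j,i}|<1/2$ for all $i>i_j$. In (4.2a), the summands with $i\ge i_j+2$ and the last two terms therefore vanish near $X$. The remaining summands involve only $v_{k,j,1},\dots,v_{k,j,i_j+1}$, which are now disclosed. All these vanishing statements remain true when the undisclosed variables are replaced by zero. This proves the claim.

Now simulate the algorithm, answering each query with the undisclosed variables replaced by zero. (If the simulated answers are inconsistent, continue in any fixed way, with at most $T$ queries.) By the claim, the simulated and the actual runs agree up to the first hit.

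In the simulated run, each query depends only on the secrets already disclosed. Conditionally on these, the other secrets are uniformly distributed in their groups. At most $4R^2/\vartheta^2$ coordinates of a query exceed $\vartheta$ in absolute value. Hence each query is a hit with probability at most $4R^2/(\vartheta^2B)$. The same bound applies to the vector $y$ produced by the returned control. By (4.7), the total probability of a hit is at most $1/4$. If there is no hit, then $y_{\sigma(M-2)}\le\vartheta$ in the actual run. □

**Proof of Theorem 2.3(b).** Let $d$ be the largest integer for which $\beta\delta/32\ge\varepsilon$. Since $\beta\delta=c\,d^{-(2p+3)}2^{-d}$, for small $\varepsilon$ we have

$$c\,\varepsilon^{-1}(\log(1/\varepsilon))^{-(2p+3)}\le M\le\varepsilon^{-1}.$$

By (4.6b) and Lemma 4.1, every $\varepsilon$-stationary control produces $y_{\sigma(M-2)}\ge2$. By Lemma 4.3, an algorithm with at most $T$ queries returns such a control with probability at most $1/4$, on average over the secrets. The same bound therefore holds for at least one choice of the secrets.

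By (4.7), $T\ge cM^{2+1/p}/d^2$, which is at least the quantity (2.4). Finally, there are at most $3M^3$ groups, and $B\le CM^5$. Hence $n,m\le C\varepsilon^{-8}$. □

## 5. A master algorithm of optimal order

For $N=0,1,2,\dots$, let $\Gamma\triangleq2^N$ and $\Delta\triangleq2^{-N}$. Let $L_N$ be the space of $\mathbb R^m$-valued step functions on the uniform grid with $\Gamma$ cells, and let $\mathbf U_N\triangleq\mathbf U\cap L_N$. For $u\in L_N$ with values $u_0,\dots,u_{\Gamma-1}$, we use the Euler approximation of [14]:

$$x_{k+1}=x_k+\Delta\,h(x_k,u_k),\quad x_0=0,\qquad f_N(u)\triangleq g(x_\Gamma). \tag{5.1}$$

Let $\nabla f_N(u)\in L_N$ be the gradient for the $L_2$ scalar product. Let $T_N(u;s)$ be the Taylor polynomial of degree $p$ of $s\mapsto f_N(u+s)$. By the chain rule, $\Gamma+1$ queries determine this polynomial. In this section, $\|\cdot\|$ stands for $\|\cdot\|_{p+1}$.

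**Lemma 5.1.** *Suppose that Assumption 2.1 holds. There is a constant $K\ge1$, depending only on $p$, such that for all $N$, all $u\in\mathbf U_N$ and all $s,s'\in L_N$,*

$$\|\nabla f(u)-\nabla f_N(u)\|_\infty\le K\Delta, \tag{5.2a}$$

$$|f_N(u+s)-T_N(u;s)|\le\tfrac12K\|s\|^{p+1}, \tag{5.2b}$$

$$|\langle\nabla f_N(u+s)-\nabla_sT_N(u;s),s'\rangle_2|\le K\|s\|^p\|s'\| . \tag{5.2c}$$

**Proof.** Since $|\dot x^u|\le1$, the values $x^u(k\Delta)$ satisfy (5.1) with an error of at most $\Delta^2$ per step. The discrete Gronwall inequality gives $|x^u(t)-x_k|\le C\Delta$ on the $k$th cell. On that cell, $\nabla f_N(u)=h_u(x_k,u_k)^{\mathrm T}\lambda_{k+1}$, where

$$\lambda_k=\lambda_{k+1}+\Delta\,h_x(x_k,u_k)^{\mathrm T}\lambda_{k+1},\qquad\lambda_\Gamma=\nabla g(x_\Gamma).$$

The solution of (2.2) has $|\lambda|,|\dot\lambda|\le e$. Its grid values satisfy this recursion with errors $C\Delta^2$, and the terminal condition with error $C\Delta$. Hence $|\lambda(t)-\lambda_{k+1}|\le C\Delta$ on the $k$th cell, and (5.2a) follows.

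For (5.2b,c) we may assume, by mollification, that $h$ and $g$ are smooth, with derivatives of orders $1,\dots,p+1$ bounded by one. Take $s^1,\dots,s^{p+1}\in L_N$ of norm one. For a nonempty set $I\subset\{1,\dots,p+1\}$, let $X_k^I$ be the mixed derivative of $x_k$, at any point of $L_N$, in the directions $s^i$, $i\in I$. We show by induction on the size of $I$ that $|X_k^I|\le C$.

Differentiating (5.1) and using the bounds for the proper subsets of $I$, we get

$$|X_{k+1}^I|\le(1+\Delta)|X_k^I|+C\Delta\prod_{i\in I}(1+|s_k^i|).$$

The product has at most $p+1$ factors. By Hölder's inequality, the sum over $k$ of the last terms is therefore at most $C$, and Gronwall's inequality completes the induction. The chain rule now gives $|D^{p+1}f_N[s^1,\dots,s^{p+1}]|\le C$, and (5.2b,c) follow from Taylor's theorem. □

The following algorithm is of the filter type introduced in [14, Section 5], with the tolerance tied to the grid size.

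**Master Algorithm 5.2.**

*Data:* $u\in\mathbf U_0$.

*Step 0.* Set $N=0$.

*Step 1.* Compute a minimizer $s$ of $T_N(u;s)+K\|s\|^{p+1}$ subject to $u+s\in\mathbf U_N$, and replace $u$ by $u+s$.

*Step 2.* If $\|s\|^p\le2^{-N}$, record $u_N^*=u$ and increase $N$ by one.

*Step 3.* Return to Step 1.

For $p=1$, Step 1 is one iteration of the gradient projection method. For $p\ge2$, it is a finite dimensional subproblem that requires no further queries.

**Theorem 5.3.** *Suppose that Assumption 2.1 holds. For every $N$, Master Algorithm 5.2 constructs $u_N^*$ after at most $C\,2^{(2+1/p)N}$ queries, and*

$$\langle\nabla f(u_N^*),u'-u_N^*\rangle_2\ge-C\,2^{-N}\|u'-u_N^*\|\qquad\text{for all }u'\in\mathbf U . \tag{5.3}$$

**Proof.** Since $s=0$ is feasible in Step 1, (5.2b) gives

$$f_N(u+s)\le f_N(u)-\tfrac12K\|s\|^{p+1}. \tag{5.4a}$$

Because $|x_\Gamma|\le1$, the values of $f_N$ lie in an interval of length $2$. Hence at most $1+4\Delta^{-1-1/p}$ iterations are performed at level $N$. Each uses $\Gamma+1$ queries, and summing over the levels gives the stated count.

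Let $s$ be the last step at level $N$, so that $\|s\|^p\le\Delta$. By Hölder's inequality, the derivative of $\|s\|^{p+1}$ in a direction $s'$ has absolute value at most $(p+1)\|s\|^p\|s'\|$. The first order condition in Step 1 and (5.2c) therefore yield

$$\langle\nabla f_N(u_N^*),u'-u_N^*\rangle_2\ge-(p+2)K\Delta\,\|u'-u_N^*\|\qquad\text{for all }u'\in\mathbf U_N . \tag{5.4b}$$

Now let $u'\in\mathbf U$ be arbitrary. Replacing $u'$ by its cell averages gives an element of $\mathbf U_N$, leaves the left side of (5.4b) unchanged, and does not increase $\|u'-u_N^*\|$. Thus (5.4b) holds on all of $\mathbf U$. Combining it with (5.2a), we obtain (5.3). □

**Proof of Theorem 2.3(a).** Since $\|u'-u_N^*\|\le2$, (5.3) gives $\theta(u_N^*)\ge-C2^{-N}$. It suffices to stop at the first $N$ with $C2^{-N}\le\varepsilon$. □

**Proof of Corollary 2.4.** For $p=1$, (5.3) gives $\tilde\theta(u_N^*)\ge-C4^{-N}$, which yields the upper bound.

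For the lower bound, suppose that $\theta(u)<-\varepsilon$ with $\varepsilon\le1$, and let $u'$ attain the minimum in (2.3a). Using $u+\frac14\varepsilon(u'-u)$ in (2.3b), we find that $\tilde\theta(u)<-\varepsilon^2/8$. Hence, for small $\varepsilon$, a control with $\tilde\theta(u)\ge-\varepsilon^2$ is $\sqrt8\,\varepsilon$-stationary, and Theorem 2.3(b) applies. □

## 6. Conclusion

We have determined, up to a logarithmic factor, the worst case number of evaluations needed to compute an $\varepsilon$-stationary control under convex control constraints and dimension-independent bounds on the data. The exponent is $2+1/p$ for deterministic and randomized algorithms alike. It exceeds by one the exponent for smooth unconstrained nonlinear programs. It is attained by the original consistent approximations of [14], with a suitable refinement test, so a better exponent requires additional assumptions on the problem.

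The lower bound uses polyhedral control constraints and dimensions that grow with $1/\varepsilon$. We have not determined the complexity in a fixed dimension, or for problems without control constraints, and we do not know whether the logarithmic factor can be removed. For $p\ge2$, the upper bound does not account for the arithmetic cost of Step 1.
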